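# Non-Redundant Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $m$ possibly overlapping blocks from an $n$-element ground set, each independent in a matroid, so that no two blocks carry nearly the same information. Information is measured by a monotone submodular function $f$, and the objective is the smallest pairwise distance $f(A\mid B)+f(B\mid A)$. We show that the best approximation factor for this problem is $\Theta(\min\{m,\log n\})$ in the value-oracle model, with no curvature assumption. The upper bound is deterministic and allows $O(\log n)$ distinct block matroids. It takes time polynomial in $n$ and $m$ when the matroids are given by matrices. The lower bound holds without any constraints, for $m\le 2^{\lfloor n^{1/4}\rfloor}$, against randomized algorithms making $2^{\lfloor n^{1/4}\rfloor}$ queries. For arbitrary matroids and fixed $\varepsilon>0$, we obtain in time $n^{O_\varepsilon(\log m)}$ the same order of approximation while every block also retains a $1-1/e-\varepsilon$ fraction of a prescribed value. For this second task, $n^{\Omega(\log m)}$ queries are necessary. Both algorithms rest on a procedure that either finds $m$ well-separated feasible sets, or finds fewer than $m$ sets that approximate every feasible set.

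## 1. Introduction

An ensemble of models, or a list of alternative summaries, should consist of members that are good individually and that do not repeat one another. Cotter et al. (2018) formalized this as *submodular grouping*. Blocks $A_1,\dots,A_m\subseteq V$ obey matroid constraints, each block is scored by a submodular function $f$, and pairs are scored by an interaction such as $f(A_i\cup A_j)$ or $f(A_i\triangle A_j)$. Their guarantee for the worst pair is bi-criterion, and their treatment of symmetric differences loses a factor that depends on the curvature of $f$.

These interactions do not certify non-redundancy, even when they are optimized exactly. Suppose that $B$ consists of duplicates of the features in $A$. Then $f(A\cup B)=f(A\triangle B)=f(A)$, which may be the largest value available, although $B$ adds nothing to $A$. Cotter et al. also report two case studies in which their diversity term did not improve accuracy, and they suspect the kind of diversity that it rewards.

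Writing $f(A\mid B)=f(A\cup B)-f(B)$, the information that two blocks do not share is

$$d(A,B)=f(A\mid B)+f(B\mid A)=2f(A\cup B)-f(A)-f(B). \tag{1}$$

This is the *submodular information metric* of Iyer et al. (2021). It is zero on duplicates. It specializes to weighted Hamming distance for modular $f$, to the variation of information for entropy, and to the subspace distance of Kötter and Kschischang (2008) for linear rank.

The difficulty is that Eq. (1) is a difference of submodular functions. Enlarging a block can move it closer to the others, so the reduction of Cotter et al. to submodular maximization does not apply. We nevertheless determine the approximability of the worst-pair objective. Throughout, let

$$\mu=\min\{m,\lceil\ln n\rceil\}.$$

Our contributions are as follows.

1. **Approximation.** For possibly overlapping blocks with $r$ distinct matroids, we give a deterministic $O(r+\mu)$-approximation. This is $O(\mu)$ whenever $r=O(\log n)$. It runs in time polynomial in $n$ and $m$ for matroids given by matrices (Theorem 2).
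2. **Quality and diversity together.** For arbitrary matroids, in time $n^{O_\varepsilon(\log m)}$, we obtain diversity within $O(r+\mu/\varepsilon)$ and block values within $1-1/e-\varepsilon$ at the same time (Theorem 3).
3. **Matching lower bounds.** In the value-oracle model, the factor $\mu$ is necessary for $m\le2^{\lfloor n^{1/4}\rfloor}$ (Theorem 4), and so is the quasi-polynomial running time in the second result (Theorem 5). Polynomial time also becomes impossible with oracle matroids, with basis constraints, or, unless P = NP, with disjoint blocks under block-specific matroids (Proposition 1).

### 1.1. Related Work

Gillenwater et al. (2015) optimize sums of the distances $f(A\triangle B)$. Iyer et al. (2021) show that $(1-\kappa)f(A\triangle B)\le d(A,B)\le f(A\triangle B)$, where $\kappa$ is the curvature. This comparison gives no lower bound when $\kappa=1$, which happens as soon as one informative element is determined by the others. We know of no earlier curvature-free approximation for the worst-pair objective under $d$.

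For Hamming distance, Kumabe (2024) gives general parameterized algorithms, and Goswami et al. (2026) give a polynomial-time $1/6$-approximation for $m$ far-apart matroid bases. Do et al. (2023) study the trade-off between submodular value and Hamming diversity. Theorem 4 shows that constant factors do not carry over to the information metric.

We use several known ideas. The duality between packing and covering underlies the algorithm of Gonzalez (1985). Conditioning on a few elements until all marginal gains are small appears in Gupta et al. (2011). Deleting elements at a harmonic total cost resembles an argument of Dobzinski (2007) for subadditive valuations. We also use representative families (Marx, 2009; Fomin et al., 2016) and the clustering and matching method of Moumoulidou et al. (2021). Our lower bounds hide a set inside a symmetric function, as in Svitkina and Fleischer (2011). The main new step is Lemma 5, which shows that when $m$ separated sets are not found, a polynomial-size family of conditioning sets serves all feasible sets at once.

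## 2. Non-Redundant Groupings

Let $n=|V|\ge2$ and $m\ge2$. The function $f:2^V\to\mathbb Z_{\ge0}$ is normalized, monotone and submodular, and is given by a value oracle. Running times count oracle calls and arithmetic or field operations, and suppress factors polynomial in the bit length of $f(V)$. Table 1 collects our notation.

Block $i$ has a matroid $\mathcal M_i=(V,\mathcal I_i)$. The blocks come divided into $r$ *types*, and blocks of one type have the same matroid. A grouping $\pi=(A_1,\dots,A_m)$ is *feasible* if $A_i\in\mathcal I_i$ for all $i$. Blocks may overlap and need not cover $V$. We wish to maximize

$$\operatorname{div}(\pi)=\min_{i<j}d(A_i,A_j).$$

Let $\mathrm{OPT}$ be the maximum. Let $\mathrm{OPT}_Q$ be the maximum over feasible groupings in which every block has value at least $Q$.

A matroid is *represented* if it is given by a matrix whose independent column sets are its independent sets. Uniform, partition and graphic matroids have easily computed representations. A family of sets is *$\delta$-separated* if its pairwise distances are at least $\delta$.

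**Lemma 1.** *For all $A,B,C\subseteq V$:*

1. *$f(A\mid C)\le f(A\mid B)+f(B\mid C)$. Hence $d$ satisfies the triangle inequality.*
2. *$d(A\cup C,B\cup C)\le d(A,B)$. The left side is the distance between $A$ and $B$ under the function $f(\cdot\mid C)$.*
3. *If $A,B\subseteq C$, then $d(A,B)\ge\sum_{v\in A\triangle B}f(v\mid C-v)$.*

## 3. Packing or Covering

In this section there is one matroid $\mathcal M=(V,\mathcal I)$.

**Theorem 1.** *Given $\delta>0$, Algorithm 1 deterministically returns one of the following:*

- *a* packing*: $m$ members of $\mathcal I$ that are $\delta$-separated;*
- *a* cover*: fewer than $m$ members of $\mathcal I$ such that every $X\in\mathcal I$ is within distance $350\mu\delta$ of one of them.*

*It takes time $\mathrm{poly}(n,m)$ if $\mathcal M$ is represented, and time $n^{O(\log m)}$ if $\mathcal M$ is given by an independence oracle.*

### 3.1. Extracting a Packing

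Put $k=\lceil8\ln m\rceil$. Note that $2\le k\le3m$. The first lemma is the Gilbert–Varshamov construction.

**Lemma 2.** *A set of $s\ge k$ elements has $m$ subsets with pairwise Hamming distance at least $s/8$, and at least $k/4$ if $s=k$. They can be found in time $\mathrm{poly}(s,m)$.*

The next lemma converts value into diversity, provided that the value is spread over many elements.

**Lemma 3.** *Let $g$ be a normalized monotone submodular function on a set $Y$ with $|Y|\le n$. Suppose that $g(v)\le\theta$ for every $v\in Y$, and that*

$$g(Y)>k\theta+8\mu\delta .$$

*Then in time $\mathrm{poly}(n,m)$ one can find $m$ subsets of $Y$ that are $\delta$-separated in the information metric of $g$.*

### 3.2. The Algorithm

We would like to apply Lemma 3 to $f(\cdot\mid A)$ for every independent set $A$ of size $O(\log m)$. There are too many such sets, so we build them one element at a time and periodically discard those that are close to others. To preserve feasibility, we use the following result.

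**Representative families** (Lokshtanov et al., 2018). *Given a represented matroid, a family $\mathcal S$ of independent $a$-element sets, and $b\ge0$, one can deterministically compute, with $\mathrm{poly}(n,|\mathcal S|,2^{a+b})$ field operations, a subfamily $\mathcal S'$ of size at most $2^{a+b}$ with this property. If $|Z|\le b$ and some $B\in\mathcal S$ is disjoint from $Z$ with $B\cup Z\in\mathcal I$, then so is some $B'\in\mathcal S'$.* We call $\mathcal S'$ *$b$-representative*.

Define

$$t=\Big\lceil \frac{k}{\lceil\ln n\rceil}\Big\rceil,\qquad \gamma=\frac{2\delta}{t},\qquad \eta=12\gamma,\qquad\theta=14\gamma .$$

Since $t\le k$ and $k/t\le\min\{k,\lceil\ln n\rceil\}\le3\mu$, we have

$$2\delta\le k\gamma\le6\mu\delta,\qquad n^t\le ne^k. \tag{2}$$

> **Algorithm 1** PACK-OR-COVER$(f,\mathcal M,m,\delta)$
>
> 1. Set $\mathcal E_0=\{\emptyset\}$. Start the family of *centers* as $\mathcal N=\{\emptyset\}$.
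> 2. For $j=1,\dots,2k$:
>    - (a) Let $\mathcal C_j=\{A+v\in\mathcal I: A\in\mathcal E_{j-1},\ v\notin A\}$.
>    - (b) Assign each $B\in\mathcal C_j$ in turn to a center at distance less than $\delta$. If there is none, make $B$ a center and assign it to itself. If $|\mathcal N|$ reaches $m$, return $\mathcal N$ as a packing.
>    - (c) If $\mathcal M$ is represented and $t$ divides $j$, form $\mathcal E_j$ by taking, for each center, a $k$-representative subfamily of the members of $\mathcal C_j$ assigned to it. Otherwise set $\mathcal E_j=\mathcal C_j$.
> 3. For each $A\in\mathcal E=\bigcup_j\mathcal E_j$:
>    - (a) Greedily maximize $f(Y\mid A)$ over $Y\in\mathcal I$ with $Y\subseteq\{v:f(v\mid A)\le\theta\}$. Call the result $Y_A$.
>    - (b) If $f(Y_A\mid A)>k\theta+8\mu\delta$, return the packing that Lemma 3 finds in $Y_A$ for $g=f(\cdot\mid A)$.
> 4. Return $\mathcal N$ as a cover.

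Step 3 does not require $A\cup Y_A$ to be independent, because it outputs subsets of $Y_A$ alone.

The next two lemmas assume that the algorithm completes Step 2. The first says that discarding sets does little harm.

**Lemma 4.** *Every $S\in\mathcal I$ with $|S|\le k$ is within distance $|S|\gamma$ of a member of $\mathcal E_{|S|}$.*

An approximation at this accuracy is not enough for Step 3. The error $k\gamma$ is much larger than $\theta$, so it could push every element of a target set over the threshold. The second lemma shows that the errors can be repaired inside $\mathcal E$.

**Lemma 5.** *For every $X\in\mathcal I$ there are $A\in\mathcal E$ and $H\subseteq X$ such that*

$$f(A\mid X)\le2k\gamma,\qquad f(H\mid A)\le25k\gamma,\qquad f(v\mid A)\le\theta\ \text{ for all }v\in X\setminus H.$$

The proof finds a subset $S\subseteq X$ of fewer than $k$ elements, given which all gains in $X$ are small. An element of $X$ whose gain given $A$ is still large must then reveal information about $S$ that $A$ lacks. Adding it reduces $f(S\mid A)$ by more than the amortized cost of discarding, so the repair ends quickly.

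Theorem 1 also yields a summary of the whole feasible family.

**Corollary 1.** *Let $R^*$ be the least radius for which $m-1$ balls cover $\mathcal I$. Within the time bounds of Theorem 1, one can find at most $m-1$ members of $\mathcal I$ that cover $\mathcal I$ with radius $O(\mu)R^*$.*

## 4. Optimizing the Grouping

**Theorem 2.** *There is a deterministic algorithm that returns a feasible grouping $\pi$ with*

$$\operatorname{div}(\pi)\ge\frac{\mathrm{OPT}}{O(r+\mu)}.$$

*It takes time $\mathrm{poly}(n,m)$ if all the matroids are represented, and time $n^{O(\log m)}$ in general.*

Since $r\le m$, the factor is $O(\mu)$ whenever $r=O(\log n)$. This includes a common matroid for any number of blocks, and a different matroid for each of $O(\log n)$ blocks.

The guarantee extends to a mixed robust and average objective of the kind used by Cotter et al. (2018).

**Corollary 2.** *For $\lambda_1,\dots,\lambda_4\ge0$, the factor and the time bounds of Theorem 2 also hold for maximizing*

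$$F(\pi)=\lambda_1\min_i f(A_i)+\frac{\lambda_2}{m}\sum_i f(A_i)+\lambda_3\min_{i<j}d(A_i,A_j)+\frac{\lambda_4}{\binom m2}\sum_{i<j}d(A_i,A_j).$$

## 5. Guaranteeing the Quality of Every Block

A guarantee on a weighted sum may sacrifice one of its terms. We now control the worst block and the worst pair together.

**Lemma 6.** *Fix $\varepsilon\in(0,1/8]$. Given an oracle matroid $(V,\mathcal I)$ and $Q,\delta>0$, one can deterministically find, in time $n^{O_\varepsilon(\log m)}$, a family of independent sets of value at least $(1-1/e-2\varepsilon)Q$ with one of two properties. Either it consists of $m$ sets that are $\delta$-separated, or it has fewer than $m$ sets and every $X\in\mathcal I$ with $f(X)\ge Q$ is within distance $O(\mu/\varepsilon)\,\delta$ of one of them.*

**Theorem 3.** *Fix $\varepsilon\in(0,1/4]$, and let the matroids be given by independence oracles. Given $Q$ such that some feasible grouping has all block values at least $Q$, a deterministic algorithm returns in time $n^{O_\varepsilon(\log m)}$ a feasible grouping $\pi$ with*

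$$\min_i f(A_i)\ge\Big(1-\frac1e-\varepsilon\Big)Q\qquad\text{and}\qquad\operatorname{div}(\pi)\ge\frac{\mathrm{OPT}_Q}{O(r+\mu/\varepsilon)}.$$

The constant $1-1/e$ is already optimal for a single block under a cardinality constraint (Nemhauser and Wolsey, 1978).

## 6. Lower Bounds

The two theorems below need no matroid constraints. All query lower bounds apply to randomized algorithms.

**Theorem 4.** *Let $n$ be sufficiently large, let $q=\lfloor n^{1/4}\rfloor$, and let $2\le m\le2^q$. For every algorithm making at most $2^q$ value queries, there is an unconstrained instance with $\mathrm{OPT}>0$ on which it returns $\operatorname{div}(\pi)=O(\mathrm{OPT}/\mu)$ with probability $1-o(1)$.*

**Theorem 5.** *Let $c\in(0,1]$, let $b\ge2/c$ be an integer, let $m=2^b$, and let $n\ge2b$ be a multiple of $b$. For every algorithm making at most $T$ value queries, there is an unconstrained instance and a threshold $Q$ with $\mathrm{OPT}_Q>0$ on which the algorithm achieves both $\min_i f(A_i)\ge cQ$ and $\operatorname{div}(\pi)>0$ with probability at most*

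$$(T+m)\,(b/n)^{\lfloor cb/2\rfloor}.$$

For fixed $c$ and sufficiently large $n\ge b^2$, constant success probability therefore requires $n^{\Omega(\log m)}$ queries. This matches Theorem 3 up to the constant in the exponent, and it holds however large a finite diversity factor is allowed.

Finally, three assumptions of our polynomial-time result cannot simply be removed.

**Proposition 1.** *Consider the task of finding a feasible grouping with $\operatorname{div}(\pi)>0$ when one exists. Any finite approximation factor solves this task.*

1. *With one common matroid given by an independence oracle, it can require $m^{\Omega(\log\log m)}$ queries, on instances with $n=O(\log^2m)$.*
2. *If blocks must be bases, it can require $2^{\Omega(n)}$ value queries, even for $m=2$ and a uniform matroid.*
3. *If blocks must be disjoint, it is NP-hard for a coverage function and block-specific represented matroids.*

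## 7. Conclusions

For overlapping blocks with $O(\log n)$ distinct represented matroids, the worst-pair information distance can be approximated within $\Theta(\min\{m,\log n\})$ in polynomial time, and no better in the parameter range of Theorem 4. If every block must also keep a constant fraction of a target value, the query complexity becomes $n^{\Theta(\log m)}$.

We have not optimized constants or polynomial exponents, and we make no empirical claims. The additive term $r$ arises only in the final selection among explicit lists of candidates. We do not claim that it is necessary.

---

*Table 1. Notation.*

| Symbol | Definition |
|---|---|
| $V$, $n$ | The ground set and its size |
| $m$, $r$ | Number of blocks, and number of block types |
| $f(A\mid B)$ | $f(A\cup B)-f(B)$ |
| $d(A,B)$ | $f(A\mid B)+f(B\mid A)$ |
| $\operatorname{div}(\pi)$ | Smallest distance between two blocks of $\pi$ |
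| $\mu$ | $\min\{m,\lceil\ln n\rceil\}$ |
| $k$ | The code length $\lceil8\ln m\rceil$ |
| $\delta$ | Target separation |
| $t$, $\gamma$ | Period of discarding, and amortized error $2\delta/t$ |
| $\eta$, $\theta$ | The gain thresholds $12\gamma$ and $14\gamma$ in Algorithm 1 |
| $\mathcal E_j$, $\mathcal N$ | Retained $j$-element sets, and centers |

## A. Proofs

We use two known maximization results for a normalized monotone submodular function over a matroid. The greedy algorithm attains half of the optimum (Fisher et al., 1978). For fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains a $1-1/e-\varepsilon$ fraction (Buchbinder and Feldman, 2024).

### A.1. Packing or Covering

**Proof of Lemma 1.** For (1),

$$f(A\mid C)\le f(A\cup B\mid C)=f(B\mid C)+f(A\mid B\cup C)\le f(B\mid C)+f(A\mid B).$$

For (2), we have $f(A\cup C\mid B\cup C)=f(A\mid B\cup C)\le f(A\mid B)$, and likewise with $A$ and $B$ exchanged. For (3), add the elements of $A\setminus B$ to $B$ one at a time. Each $v$ gains at least $f(v\mid C-v)$. The same holds for $B\setminus A$. □

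**Proof of Lemma 2.** By Hoeffding's inequality, the words at Hamming distance less than $k/4$ from a given word form at most an $e^{-k/8}\le1/m$ fraction of $\{0,1\}^k$. Greedy selection therefore finds $m$ words at pairwise distance at least $k/4$, in time $\mathrm{poly}(2^k)=\mathrm{poly}(m)$. For general $s$, replace each coordinate by its own group of $\lfloor s/k\rfloor\ge s/(2k)$ elements. □

**Proof of Lemma 3.** We first find either the required sets, or a nonempty $Y'\subseteq Y$ with

$$g(Y')>k\theta+8\delta\ln|Y'|. \tag{3}$$

If $\mu=\lceil\ln n\rceil$, take $Y'=Y$. Otherwise $\mu=m$. Order $Y$ arbitrarily, let $T_0=\emptyset$, and let $T_j$ be the shortest prefix with $g(T_j)\ge g(T_{j-1})+\delta$. If $T_{m-1}$ exists, then $T_0,\dots,T_{m-1}$ are $\delta$-separated, since the distance between nested sets is the difference of their values.

If not, the sequence ends at some $T_h$ with $h\le m-2$. Let $Y'$ consist of the last elements of $T_1,\dots,T_h$. The last element of $T_j$ gains more than $g(T_j)-g(T_{j-1})-\delta$ over its predecessors. By submodularity,

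$$g(Y')\ge g(T_h)-h\delta\ge g(Y)-m\delta>k\theta+7m\delta .$$

Since $|Y'|\le m$ and $8\ln m\le3m$, Eq. (3) holds.

Now set $Z=Y'$. While $|Z|\ge k$ and some $v\in Z$ has $g(v\mid Z-v)<8\delta/|Z|$, delete that $v$. The total loss is at most $8\delta\sum_{s=2}^{|Y'|}1/s\le8\delta\ln|Y'|$. So the final set has $g(Z)>k\theta$, which forces $|Z|\ge k$. Hence every $v\in Z$ has $g(v\mid Z-v)\ge8\delta/|Z|$.

Lemma 2 gives $m$ subsets of $Z$ that pairwise differ in at least $|Z|/8$ elements. They are $\delta$-separated by Lemma 1(3). □

**Proof of Lemma 4.** Let $e_j=2\delta$ if $t$ divides $j$, and $e_j=0$ otherwise. Then $e_1+\dots+e_j\le j\gamma$. Step 2 has the following property.

> **(★)** Let $B\in\mathcal C_j$, and let $Z$ be disjoint from $B$ with $|Z|\le k$ and $B\cup Z\in\mathcal I$. Then some $B'\in\mathcal E_j$ is disjoint from $Z$ and satisfies $B'\cup Z\in\mathcal I$ and $d(B,B')\le e_j$.

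If $\mathcal E_j=\mathcal C_j$, take $B'=B$. Otherwise the representative subfamily supplies a set $B'$ assigned to the same center as $B$, so that $d(B,B')<2\delta$.

Write $S=\{v_1,\dots,v_s\}$ and $S_j=\{v_1,\dots,v_j\}$. We construct $A_j\in\mathcal E_j$, disjoint from $S\setminus S_j$, such that

$$A_j\cup(S\setminus S_j)\in\mathcal I,\qquad d(A_j,S_j)\le e_1+\dots+e_j. \tag{4}$$

Start with $A_0=\emptyset$. Given $A_{j-1}$, obtain $A_j$ from (★) with $B=A_{j-1}+v_j$ and $Z=S\setminus S_j$. Lemma 1(2) gives $d(B,S_j)\le d(A_{j-1},S_{j-1})$, and the triangle inequality gives Eq. (4). The set $A_s$ proves the lemma. □

**Proof of Lemma 5.** Choose $S\subseteq X$ to maximize $f(S)-\eta|S|$. Then

$$f(v\mid S-v)\ge\eta\quad(v\in S),\qquad f(v\mid S)\le\eta\quad(v\in X). \tag{5}$$

*The set $S$ is small.* Suppose that $|S|\ge k$. Apply Lemma 2 to $k$ of its elements. By Eq. (5) and Lemma 1(3), we obtain $m$ independent sets of size at most $k$, at pairwise distance at least $\eta k/4=3k\gamma$.

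By Lemma 4, each is within $k\gamma$ of a member of $\mathcal E$. These $m$ members have pairwise distance at least $k\gamma\ge2\delta$. But each is at distance less than $\delta$ from a center, and there are fewer than $m$ centers. This is a contradiction, so $s=|S|<k$.

*Repairing the approximation.* Start with the set $A\in\mathcal E_s$ that Eq. (4) gives for $S$. Call $v\in X$ *useful* if $f(v\mid A)>\theta$ and $A+v\in\mathcal I$. While a useful $v$ exists, replace $A$ by the set $A'$ that (★) gives for $B=A+v$ and $Z=\emptyset$.

For a useful $v$, Eq. (5) gives

$$f(S\mid A+v)=f(S\mid A)+f(v\mid A\cup S)-f(v\mid A)\le f(S\mid A)-2\gamma .$$

Also $f(A+v\mid X)=f(A\mid X)$, since $v\in X$. By Lemma 1(1), passing from $A+v$ to $A'\in\mathcal E_j$ increases each of these two conditional values by at most $e_j$. Initially both are at most $e_1+\dots+e_s$. After $h$ replacements we therefore have $|A|=s+h$ and

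$$0\le f(S\mid A)\le(s+h)\gamma-2h\gamma,\qquad f(A\mid X)\le(s+h)\gamma .$$

The first inequality forces $h\le s$. Thus $|A|\le2k-2$ throughout, the next layer is always available, and the process stops. At the end, $f(S\mid A)\le k\gamma$ and $f(A\mid X)\le2k\gamma$.

*The remaining large gains.* Let $H=\{v\in X:f(v\mid A)>\theta\}$. This set is independent and disjoint from $A$, and none of its elements can be added to $A$ in the matroid. The augmentation axiom gives $|H|\le|A|\le2k$. Hence

$$f(H\mid A)\le f(H\mid S)+f(S\mid A)\le2k\eta+k\gamma=25k\gamma .\qquad\square$$

**Proof of Theorem 1.** A packing returned in Step 2 is independent and $\delta$-separated by construction. A packing returned in Step 3 consists of subsets of the independent set $Y_A$. They are $\delta$-separated under $f(\cdot\mid A)$, and hence under $f$ by Lemma 1(2).

Suppose that Step 4 is reached. Let $X\in\mathcal I$, and take $A$ and $H$ from Lemma 5. The set $X\setminus H$ is feasible for the maximization in Step 3(a), so

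$$f(X\setminus H\mid A)\le2f(Y_A\mid A)\le28k\gamma+16\mu\delta .$$

Using Eq. (2),

$$d(X,A)\le f(A\mid X)+f(H\mid A)+f(X\setminus H\mid A)\le55k\gamma+16\mu\delta\le346\mu\delta .$$

The set $A$ is within $\delta$ of a center, which proves the covering bound.

For a represented matroid, each layer whose index is divisible by $t$ has at most $m2^{3k}$ members. So every $\mathcal C_j$ has at most $m2^{3k}n^t$ members, which is $\mathrm{poly}(n,m)$ by Eq. (2). For an oracle matroid, every layer has at most $n^{2k}$ members. The remaining work is polynomial in $n$, $m$ and the sizes of the layers. □

**Proof of Corollary 1.** Put $\rho=350\mu$. Run Algorithm 1 with $\delta=2^j/(2\rho)$ for $j=0,1,\dots$, and stop at the first cover. No packing exists once $\delta>2R^*$, and $R^*\le f(V)$. If $j=0$, the radius is at most $1/2$, and hence zero by integrality. Otherwise $\delta/2\le2R^*$, and the radius is at most $4\rho R^*$. □

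### A.2. Groupings

**Proof of Theorem 2.** Put $\rho=350\mu$ and $\Lambda=2\rho+3r$. If $\mathrm{OPT}=0$, any feasible grouping will do. Otherwise $1\le\mathrm{OPT}\le2f(V)$. We try every $\delta=2^j/\Lambda$ with integer $j\ge0$ and $2^j\le2f(V)$, and keep the best grouping found. Consider the value for which $\Lambda\delta\le\mathrm{OPT}<2\Lambda\delta$.

Run Algorithm 1 for each type, always with the parameter $m$. Call a type *rich* if the result is a packing, and *poor* otherwise. Thin the cover of each poor type to a maximal $r\delta$-separated subfamily, which covers that type's independent sets with radius $(\rho+r)\delta$.

Following Moumoulidou et al. (2021), form a graph on the disjoint union of the thinned covers, joining two entries when their distance is less than $\delta$. No component contains two entries of one type. Indeed, a shortest path over all such pairs would have at most $r$ edges, which would put its ends at distance less than $r\delta$. So every component has at most $r$ entries and diameter less than $r\delta$.

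In an optimal grouping, replace each block of a poor type by a nearest entry of that type. These entries have pairwise distance at least $\mathrm{OPT}-2(\rho+r)\delta\ge r\delta$, so they lie in distinct components. A bipartite matching computation can therefore assign to each poor block its own component containing an entry of its type. The entries so selected are $\delta$-separated.

Now treat the rich blocks one at a time. Each previously selected set is at distance less than $\delta/2$ from at most one member of the current block's packing. Fewer than $m$ sets have been selected, so some member is at distance at least $\delta/2$ from all of them. Select it. The resulting grouping has $\operatorname{div}(\pi)\ge\delta/2>\mathrm{OPT}/(4\Lambda)$. □

**Proof of Corollary 2.** Let $(O_1,\dots,O_m)$ maximize $F$, and let $G_i$ be the greedy solution in $\mathcal M_i$. The grouping $(G_1,\dots,G_m)$ obtains half of the first two terms. Theorem 2 handles the third.

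For the fourth, set each $A_i$ independently to $G_i$ or $\emptyset$ with equal probability. Then

$$\mathbb E\,d(A_i,A_j)\ge\frac{f(G_i)+f(G_j)}4\ge\frac{d(O_i,O_j)}8 .$$

The method of conditional expectations makes this choice deterministic. All four terms are non-negative, so the best of the three groupings is an $O(r+\mu)$-approximation. □

**Proof of Lemma 6.** Put $K=\lceil8k/\varepsilon^2\rceil$, $\theta'=Q/K$ and $\alpha=1-1/e-\varepsilon\ge1/2$. Start with an empty list, and process every $W\in\mathcal I$ with $|W|\le K$.

*Case 1: $f(W)\ge(1-\varepsilon)Q$.* Run Algorithm 1 for $f(\cdot\mid W)$ and the contraction $\mathcal M/W$, treating the elements of $W$ as loops. Add $W$ to every returned set. By Lemma 1(2), distances under $f$ between the enlarged sets equal the distances used in that run. Return these sets if they form a packing, and otherwise put them on the list.

*Case 2: $f(W)<(1-\varepsilon)Q$.* Compute an $\alpha$-approximate maximizer $Y$ of $f(Y\mid W)$, subject to $W\cup Y\in\mathcal I$ and $Y\subseteq\{v\notin W:f(v\mid W)\le\theta'\}$. Put $G=f(Y\mid W)$. Discard $W$ unless

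$$f(W\cup Y)\ge\alpha Q\qquad\text{and}\qquad G\ge\varepsilon Q/2. \tag{6}$$

If $G\le16\mu\delta/\varepsilon$, put $W\cup Y$ on the list. Otherwise we construct a packing as follows.

Order $Y$, and let $Y_1$ be the shortest prefix with $f(Y_1\mid W)\ge(1-\varepsilon)G$. By Eq. (6),

$$(k+1)\theta'\le\varepsilon^2Q/4\le\varepsilon G/2 .$$

Hence

$$f(Y\setminus Y_1\mid W\cup Y_1)\ge\varepsilon G-\theta'\ge k\theta'+\varepsilon G/2>k\theta'+8\mu\delta .$$

Apply Lemma 3 to $f(\cdot\mid W\cup Y_1)$ on $Y\setminus Y_1$, add $W\cup Y_1$ to each of the $m$ resulting sets, and return them. They are independent and $\delta$-separated. Each has value at least $(1-\varepsilon)f(W\cup Y)\ge(1-1/e-2\varepsilon)Q$.

*Coverage.* Suppose that no packing was returned. Every listed set is independent and has value at least $\alpha Q$. Let $X\in\mathcal I$ have $f(X)\ge Q$. Let $W$ consist of the first $\min\{K,|X|\}$ elements of $X$ in greedy order.

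If $W$ falls in Case 1, Theorem 1 places $X$ within $350\mu\delta$ of the list. Otherwise $W\ne X$, so $|W|=K$. The greedy order then gives $f(v\mid W)\le f(W)/K\le\theta'$ for every $v\in X$. Thus $X\setminus W$ is feasible for the maximization in Case 2, and $G\ge\alpha f(X\mid W)$.

Since $f(X\mid W)\ge\varepsilon Q$ and $f(W)+\alpha f(X\mid W)\ge\alpha Q$, Eq. (6) holds. So $W\cup Y$ is on the list, and

$$d(X,W\cup Y)\le f(X\mid W)+f(Y\mid W)\le3G\le48\mu\delta/\varepsilon .$$

Finally, take a maximal $\delta$-separated subfamily of the list. If it has at least $m$ members, return $m$ of them. Otherwise return all of it, which adds at most $\delta$ to the radius. There are $n^{O(K)}$ choices of $W$, so the running time is $n^{O_\varepsilon(\log m)}$. □

**Proof of Theorem 3.** For $Q\le0$ this is Theorem 2. Otherwise repeat the proof of Theorem 2, replacing Algorithm 1 by Lemma 6 with accuracy $\varepsilon/2$, so that $\rho=O(\mu/\varepsilon)$. Compare against a grouping that attains $\mathrm{OPT}_Q$. Its blocks have value at least $Q$, so the covers of the poor types contain entries near them. Every selected set has the required value.

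To handle $\mathrm{OPT}_Q=0$, also include as a candidate the grouping in which each block is a $(1-1/e-\varepsilon)$-approximate maximizer of $f$ in its own matroid. □

### A.3. Lower Bounds

The query lower bounds share one argument. We define a reference oracle, and a random planted oracle that agrees with it except on certain *special* sets. Fix the algorithm's random bits and run it on the reference oracle. This determines its queries and outputs independently of the planted object. Unless one of the queries is special, the run on the planted oracle is identical. A union bound, followed by averaging, then gives a fixed hard instance.

**Proof of Theorem 4.** Put $p=q^2$. For integers $j\ge0$, define

$$h(j)=\sum_{j<i\le p}\frac1i,\qquad w(j)=\max\Big\{0,\,1-\frac jp\Big\},\qquad L=h(0)\le2\ln q+1 .$$

Let $R$ be a uniformly random $p$-element subset of $V$, and define

$$f_0(S)=L-h(|S|)\,w(|S|),\qquad f_R(S)=L-h\big(|S\setminus R|+\min\{|S\cap R|,q\}\big)\,w(|S|).$$

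*Submodularity.* The functions $h$ and $w$ are non-negative, non-increasing and convex, and their arguments above are matroid rank functions. So each factor is a non-negative, non-increasing, supermodular set function. For two such functions $u$ and $z$, and $v\notin S$,

$$(uz)(S)-(uz)(S+v)=\big(u(S)-u(S+v)\big)z(S)+u(S+v)\big(z(S)-z(S+v)\big).$$

The right side is non-negative and non-increasing in $S$. Hence $f_0$ and $f_R$ are monotone and submodular, and both vanish on $\emptyset$. Multiplying by $p\cdot p!$ makes them integer-valued with polynomial bit length and changes no ratio.

*The planted optimum is large.* If $S,S'\subseteq R$ each have at least $q$ elements, their distance under $f_R$ is $h(q)\,|S\triangle S'|/p$. Fix $q$ elements of $R$ to lie in every block, and apply Lemma 2 to the other $p-q$ elements. For large $n$ we have $p-q\ge\max\{k,p/2\}$, since $m\le2^q$. Therefore

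$$\mathrm{OPT}\ge\frac{h(q)}{16}\ge\frac1{16}\ln\frac{q^2+1}{q+1}\ge\frac{\ln q-1}{16}. \tag{7}$$

*Every reference grouping has small diversity.* Write $f_0(S)=\varphi(|S|)$. We have $h(j)-h(2j)\le1$ and $h(j)\le p/(j+1)$. Hence

$$\varphi(2j)-\varphi(j)=\big(h(j)-h(2j)\big)w(2j)+h(j)\big(w(j)-w(2j)\big)\le1+h(j)\frac jp\le2 .$$

For $|A|\le|B|$, the distance under $f_0$ is thus at most

$$2\varphi(2|B|)-f_0(A)-f_0(B)\le4+f_0(B)-f_0(A).$$

Sort any $m$ sets by size. Their values are non-decreasing and lie in $[0,L]$, so some consecutive pair has distance at most

$$4+\frac{L}{m-1}. \tag{8}$$

*The planted set stays hidden.* The functions agree on $S$ unless $|S|<p$ and $|S\cap R|>q$. Since $p^2\le n$, for a fixed $S$ this has probability at most

$$\binom{p}{q+1}\Big(\frac pn\Big)^{q+1}\le\frac1{(q+1)!}.$$

Count the outputs and their pairwise unions as additional queries. There are then at most $2^q+m^2\le2\cdot4^q$ queries. With probability $1-2\cdot4^q/(q+1)!=1-o(1)$, none is special, and the diversity of the output under $f_R$ is at most the quantity in Eq. (8). Dividing this by the bound in Eq. (7) gives $O(1/\log n+1/m)=O(1/\mu)$. □

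**Proof of Theorem 5.** Divide $V$ into $b$ color classes of size $n/b$, and let $\chi(S)$ be the number of colors in $S$. Let $R$ contain one independently and uniformly chosen element of each color. Put $s=\lfloor cb/2\rfloor\ge1$ and $Q=b^2/2$, and define

$$f_0(S)=b\chi(S)+\min\{|S|,s\},\qquad f_R(S)=b\chi(S)+\min\big\{s,\ |S\setminus R|+\min\{|S\cap R|,s-1\}\big\}.$$

Each is a coverage function plus a matroid rank function. They differ only on subsets of $R$ with at least $s$ elements. A fixed set is special in this sense with probability at most $(b/n)^s$.

There are at least $2^{b-1}$ sets $P$ of at least $b/2$ colors. For each, take the union of the classes in $P$, and also the intersection of that union with $R$. These two nested sets have $f_R$-values that differ by one, and both values are at least $Q$. Sets with different color sets are at positive distance. This gives at least $m$ sets, so $\mathrm{OPT}_Q>0$.

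Suppose that the algorithm succeeds. Since $s<b$, each output $A$ has $\chi(A)>cb/2-1$, and hence $\chi(A)\ge s$. There are only $m-1$ nonempty color sets, so two outputs have the same colors. If neither were contained in $R$, then both of them and their union would have the same value, and their distance would be zero. So some output is special. A union bound over the $T$ queries and $m$ outputs completes the proof. □

**Proof of Proposition 1.** (1) We use a grid construction of the kind used for three-matroid intersection by Doron-Arad et al. (2024). Let $V=[b]\times[b]$ with $b\ge2$, and let $f(S)$ count the rows and columns that $S$ meets. Two sets are at distance zero exactly when they meet the same rows and columns.

In $\mathcal M_0$, the independent sets are the sets of size at most $b$ that are not graphs of permutations. In $\mathcal M_\sigma$, the graph of one random permutation $\sigma$ is independent as well. Both are matroids, because no two excluded $b$-sets differ by a single exchange.

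Let $m$ be the number of row and column patterns of the independent sets of $\mathcal M_\sigma$. It does not depend on $\sigma$, and $2^b\le m\le4^b$. A grouping of positive diversity exists, and it must use every pattern. Only $\sigma$ realizes the pattern of all rows and all columns. An algorithm making $T$ independence queries thus succeeds with probability at most $(T+m)/b!$, and $b!=m^{\Omega(\log\log m)}$.

(2) Let $n=2s$, take the uniform matroid of rank $s$, and let $R$ be a random basis. Set $f(S)=\min\{|S|,s\}$, except that $f(R)=s-1$. This is a matroid rank function. Two bases are at positive distance exactly when one of them is $R$ and the other is not. With $T$ queries, the success probability is at most $(T+2)/\binom{2s}{s}$.

(3) Take an instance of Exact Cover by 3-Sets, with universe $U$ of size $3a$ and a family $\mathcal T$ of triples. The ground set consists of copies of elements of $U$, and $f$ counts the distinct elements of $U$ that a block represents.

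Create one public copy of each element, and $a$ main blocks that may use only public copies. For every $P\subseteq U$ with $|P|\le3$ and $P\notin\mathcal T$, create an auxiliary block that may use only its own private copies of the elements of $P$. Each constraint is a free matroid with added loops, and so is represented.

Positive diversity means that all blocks represent different subsets of $U$. By induction on $|P|$, the auxiliary block for $P$ must represent $P$ itself. Every main block must then represent either a triple of $\mathcal T$ or at least four elements. The $a$ main blocks are disjoint and there are $3a$ public copies, so they form an exact cover. Conversely, an exact cover gives disjoint blocks of positive diversity. □
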